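# Limits of Submodular Decomposition for Markov Networks with Semi-Metric Pairwise Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular decomposition (SMD) attains the standard LP bound for associative Markov networks. We determine how far it extends to semi-metric pairwise terms with non-negative unary terms. We allow any binary encoding of the labels, any submodular function on each edge, and Lagrange multipliers at the nodes. The encoding and the functions must not depend on the unary terms.

Let $K$ be the ratio of the largest to the smallest non-zero distance. Replacing the semi-metric by a Potts term and running SMD loses at most a factor $K$ against the LP bound. We prove that no such decomposition has a better guarantee in terms of $K$, even on chains. With $P$ labels the worst-case loss is $2^{\Theta(P)}$. A metric admits no loss if and only if it is a tree metric. The optimal loss is $\Theta(\min\{M,P/M\})$ for the quadratic truncated at $M^2$, where $1\le M<P$, and $\Theta(n/\sqrt{\log n})$ for the squared Euclidean distance on an $n\times n$ grid of labels.

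## 1 Introduction

Lower bounds on the energy of a Markov random field are used to certify solutions and to handle global constraints. Let $G=(\mathcal V,\mathcal E)$ be a graph and $\mathcal P$ a set of $P\ge2$ labels. We consider the energy

$$E(t)=\sum_{j\in\mathcal V}\theta_j(t_j)+\sum_{(i,j)\in\mathcal E}w_{ij}\,d(t_i,t_j),\qquad \theta_j\ge0,\quad w_{ij}\ge0. \tag{1}$$

Here $d$ is a *semi-metric*: it is symmetric, zero on the diagonal and positive elsewhere. Its *spread* is $K=d_{\max}/d_{\min}$, with both extremes taken over distinct labels.

The usual reference bound is Schlesinger's LP relaxation [15], which underlies tree-reweighted message passing [14]. Osokin, Vetrov and Kolmogorov [12] showed that for associative terms this bound can be reached with one graph-cut subproblem per label and one multiplier per node. They proposed extending their method, SMD, to semi-metrics.

Several extensions are known. Convex functions of a scalar label difference need only one cut [7]. Hierarchical Potts terms can be encoded by subtrees [9, 13], and random tree embeddings [4] then handle every metric within a factor $O(\log P)$. Osokin and Vetrov [11] obtain a submodular Lagrangian for arbitrary potentials, without a multiplicative guarantee against the LP. The closest optimality result is that of Pansari, Russell and Kumar [13]. It concerns Potts and hierarchical Potts terms and appeals to Unique Games hardness. For metrics, our question is also related to embeddings of transportation distances into $\ell_1$ [3, 5, 8].

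We prove unconditional limits for all decompositions that act edge by edge and are chosen independently of the unary terms. The number of bits and the order of the submodular functions are unrestricted. The table gives the best factor by which such a decomposition can approximate the LP bound.

| Pairwise term | Optimal loss |
|---|---|
| worst semi-metric of spread $K$ | $K$ (as a supremum) |
| worst semi-metric on $P$ labels | between $2^{\lfloor P/2\rfloor-1}$ and $2^{P-2}$ |
| a metric | $1$ if and only if it is a tree metric |
| Hamming metric on a binary cube | $\Theta(\log P)$ |
| $\min\{(p-q)^2,M^2\}$, integer $1\le M<P$ | $\Theta(\min\{M,P/M\})$ |
| $\lVert p-q\rVert^2$ on an $n\times n$ grid | $\Theta(n/\sqrt{\log n})$ |

All lower bounds hold on sufficiently long chains, where the LP is exact. All upper bounds hold on every graph and use ordinary graph cuts. The first row says that the original SMD, applied to a Potts replacement, already has the best guarantee in terms of $K$. The last row shows that Ishikawa's construction [7] has no approximate analogue of this kind for two-dimensional labels.

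Section 2 defines the model, and section 3 develops the tool behind all the lower bounds. Sections 4, 5 and 6 treat general semi-metrics, metrics and quadratic terms. Section 7 lists open questions.

## 2 General Submodular Decompositions

Let $\Delta(W)$ be the set of probability distributions on $W\subseteq\mathcal P$, and put $\Delta=\Delta(\mathcal P)$. Write $x(S)=\sum_{p\in S}x_p$ and $z^+=\max\{z,0\}$. Let $T_d(x,y)$ be the least expectation of $d(p,q)$ over couplings of $x$ and $y$. The LP bound is

$$LP(\theta)=\min_{x_j\in\Delta}\ \sum_j\langle\theta_j,x_j\rangle+\sum_{(i,j)}w_{ij}T_d(x_i,x_j). \tag{2}$$

On a chain it equals $\min E$ [14].

**Definition 1** *A decomposition consists of encodings $\varphi_j:\mathcal P\to\{0,1\}^{m_j}$ and submodular functions $f_{ij}:\{0,1\}^{m_i+m_j}\to\mathbb R$ with $f_{ij}(\varphi_i(p),\varphi_j(q))\le d(p,q)$ for all $p,q$. They may depend on $G$, $w$ and $d$, but not on $\theta$. Its bound is*

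$$L(\theta)=\max_\Lambda\Big\{\min_Y\Big[\sum_{(i,j)}w_{ij}f_{ij}(Y_i,Y_j)+\sum_j\langle\lambda_j,Y_j\rangle\Big]+\sum_j\min_p\big[\theta_j(p)-\langle\lambda_j,\varphi_j(p)\rangle\big]\Big\}, \tag{3}$$

*where $Y_j$ ranges over $\{0,1\}^{m_j}$.*

Auxiliary bits belonging to one edge are covered, since minimizing them out preserves submodularity. Some restriction on the use of $\theta$ is necessary: otherwise one could solve (2) first and read linear functions $f_{ij}$ off its dual.

The Lovász extension $\hat f(z)=\int_0^1f([z>t])\,dt$ is linear in $f$, has the same minimum as $f$, and is convex when $f$ is submodular [10]. Extend each $\varphi_j$ linearly to $\Delta$. LP duality turns (3) into

$$L(\theta)=\min_{x_j\in\Delta}\ \sum_j\langle\theta_j,x_j\rangle+\sum_{(i,j)}w_{ij}R_{ij}(x_i,x_j),\qquad R_{ij}(x,y)=\hat f_{ij}(\varphi_i(x),\varphi_j(y)). \tag{4}$$

Thus every valid linear constraint on the bits of one node is enforced. Convexity gives $R_{ij}\le T_d$, so $L\le LP$.

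**Definition 2** *The loss of a decomposition is the least $\alpha\ge1$ such that $\alpha L(\theta)\ge LP(\theta)$ for all $\theta\ge0$, or $\infty$ if there is none. The optimal loss $\alpha(d)$ is the supremum over weighted graphs of the infimum of the loss over decompositions. Restricting the supremum to chains with unit weights defines $\alpha_{\rm ch}(d)\le\alpha(d)$.*

For upper bounds we use *cut relaxations* of $d$. These are the functions

$$R(x,y)=\sum_{A,B}c_{A,B}\,(x(A)+y(B)-1)^+,\qquad c_{A,B}\ge0,\qquad \sum_{A\ni p,\,B\ni q}c_{A,B}\le d(p,q)\ \ \forall p,q.$$

They arise in (4) from the bits $Y_{j,S}=[t_j\in S]$ and the graph-cut terms $c_{A,B}Y_{i,A}(1-Y_{j,\mathcal P\setminus B})$. If $T_d\le\beta R$, then $\alpha(d)\le\beta$. This comparison is pointwise, so it survives when the global linear constraints of [12] are added to both (2) and (4).

A *tree metric* is the distance between labels placed at some of the vertices of a weighted tree. Its transportation cost is $\sum_e\ell_e|x(S_e)-y(S_e)|$, where $\ell_e$ is the length of edge $e$ and $S_e$ is the set of labels on one side of $e$. This is a cut relaxation, which gives the following standard observation [9, 3].

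**Lemma 1** *If a random tree metric $d'$ satisfies $d'\ge d$ and $\mathbb E d'\le\beta d$, then $R=\mathbb E\,T_{d'}/\beta$ is a cut relaxation of $d$ with $T_d\le\beta R$.*

The choice $d'(p,q)=d_{\max}[p\ne q]$ gives $\alpha(d)\le K$. The resulting bound is that of SMD for the Potts term $d_{\min}[p\ne q]$. The same replacement was used for expansion moves in [1].

## 3 Min-Marginals on Chains

A fractional solution can drift slowly along a long chain. We show that the cost of such a drift is bounded by a weighted sum over cuts of the labels in use. The weights are min-marginals of the edge functions, and submodularity relates them across different sets of labels.

A *cut* of $W$ is an unordered partition $\{C,D\}$ of $W$ into non-empty sets. Given a symmetric function $\kappa$ on pairs of non-empty sets, write

$$\kappa_W[F]=\sum_{\text{cuts }\{C,D\}\text{ of }W}\kappa(C,D)F(C,D),\qquad N_W(x,y)=\kappa_W\big[\,|x(C)-y(C)|\,\big].$$

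We identify labels with point masses and singletons. Then $N_W(p,q)$ is the total weight of the cuts separating $p$ from $q$. Let $d_W(p,q)$ be the least $d$-length of a walk from $p$ to $q$ inside $W$, and write $A+a=A\cup\{a\}$.

**Theorem 1** *Let $\alpha=\alpha_{\rm ch}(d)$. There is a symmetric $\kappa\ge0$ such that:*

1. *$\kappa(p,q)\le d(p,q)$, and $\kappa(A,B)=0$ whenever $A\cap B\ne\emptyset$.*
2. *For all $A,B,a,b$,*
$$\kappa(A+a,B)+\kappa(A,B+b)\le\kappa(A,B)+\kappa(A+a,B+b). \tag{5}$$
3. *For all $W$, all $x,y\in\Delta(W)$ and all $\theta,\theta':W\to\mathbb R_{\ge0}$,*
$$\min_{p,q\in W}\big[\theta(p)+d_W(p,q)+\theta'(q)\big]\le\alpha\big(\langle\theta,x\rangle+N_W(x,y)+\langle\theta',y\rangle\big). \tag{6}$$

The proof is given in appendix A. In all lower-bound proofs below, $\alpha$ and $\kappa$ are as in this theorem.

We record two consequences. Taking $a=b$ in (5) gives $\kappa(A+a,B)+\kappa(A,B+a)\le\kappa(A,B)$. By induction we obtain the *restriction rule*: if $W_0\subseteq W$, the cuts of $W$ that restrict to a given cut $\{C,D\}$ of $W_0$ have total weight at most $\kappa(C,D)$. In particular,

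$$N_W(p,q)\le d(p,q). \tag{7}$$

Next, let $\theta$ and $\theta'$ vanish on the supports of $x$ and $y$ and be large elsewhere. Then (6) gives

$$d_W(\operatorname{supp}x,\operatorname{supp}y)\le\alpha N_W(x,y). \tag{8}$$

## 4 The Worst-Case Loss

**Theorem 2** *Every semi-metric of spread $K$ on $P$ labels has $\alpha(d)\le\min\{K,2^{P-2}\}$.*

**Proof.** The bound $K$ was shown above. Fix $x,y$. By duality, $T_d(x,y)=\langle u,x\rangle-\langle v,y\rangle$ for some $u,v$ with $u(p)-v(q)\le d(p,q)$. Hence

$$T_d(x,y)=\int_{\mathbb R}\big(x(A_t)+y(B_t)-1\big)\,dt,\qquad A_t=\{u>t\},\quad B_t=\{v\le t\}. \tag{9}$$

Levels with $A_t=\emptyset$ contribute at most zero. If $A_t=A\ne\emptyset$, then $r=\min_Au-t$ is positive and $B_t\subseteq B(A,r):=\{q:d(A,q)\ge r\}$. Therefore

$$T_d(x,y)\le\sum_{A\ne\emptyset}\int_0^\infty\big(x(A)+y(B(A,r))-1\big)^+dr.$$

The terms with $p\in A$ and $q\in B(A,r)$ have total weight $\sum_{A\ni p}d(A,q)\le2^{P-2}d(p,q)$. So the right-hand side is $2^{P-2}$ times a cut relaxation. ∎

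The factor $K$ cannot be improved by any constant.

**Theorem 3** *For every $K>1$ and $\varepsilon\in(0,1)$ there is a semi-metric with non-zero values $1$ and $K$ such that $\alpha_{\rm ch}(d)\ge(1-\varepsilon)K$. For fixed $\varepsilon$, the number of labels is polynomial in $K$.*

**Proof.** Put $\eta=\varepsilon/4$ and $m=\lceil2\eta^{-2}\ln(2K/\eta^2)\rceil$. The labels are the set $W_0=\{r_i^0,r_i^1:1\le i\le m\}$ and one hub $h_\tau$ for each $\tau\in\{0,1\}^m$. Set $d(h_\tau,r_i^{\tau_i})=1$, and let all other distances be $K$.

Fix $\tau$, let $\bar\tau$ be its complement, and put $W=W_0\cup\{h_\tau,h_{\bar\tau}\}$. Let $x$ be uniform on the labels $r_i^{\tau_i}$, and let $y$ be uniform on the rest of $W_0$. The sets $\operatorname{supp}x+h_\tau$ and $\operatorname{supp}y+h_{\bar\tau}$ partition $W$ and are at distance $K$.

For a cut of $W$, let $\sigma\in\{0,1\}$ indicate whether it separates the two hubs, and put

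$$\gamma=|x(C)-y(C)|,\qquad \beta=\big|[h_\tau\in C]-x(C)\big|+\big|[h_{\bar\tau}\in C]-y(C)\big|.$$

Applying (8) twice gives $\kappa_W[\sigma+\gamma]\ge2K/\alpha$, while (7) gives $\kappa_W[\beta]\le2$. Since $|\sigma-\gamma|\le\beta$, every cut with $\gamma\le\eta$ satisfies $\sigma+\gamma\le\frac{1+\eta}{1-\eta}\beta$. For the other cuts we use $\sigma+\gamma\le2$ and the restriction rule:

$$K/\alpha\le\frac{1+\eta}{1-\eta}+\kappa_{W_0}[\mathbf 1_{\gamma>\eta}].$$

Now average over $\tau$. Suppose a cut of $W_0$ splits $J$ of the pairs $\{r_i^0,r_i^1\}$. Then $m\gamma$ is the absolute value of a sum of $J$ independent signs. The probability that $\gamma>\eta$ is zero if $J\le\eta m$, and at most $2e^{-\eta^2m/2}$ otherwise, by Hoeffding's inequality.

By (7), $\kappa_{W_0}[J]\le mK$, so the cuts with $J>\eta m$ weigh at most $K/\eta$. Hence $K/\alpha\le\frac{1+\eta}{1-\eta}+\eta\le1+\varepsilon$. ∎

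A loss of order $K$ already occurs with $O(\log K)$ labels. By theorem 2, this many labels are necessary.

**Theorem 4** *Let $k\ge1$ and $K>1$. On the labels $a_0,\dots,a_k,b_0,\dots,b_k$ set*

$$d(a_0,a_i)=d(a_i,b_i)=d(b_i,b_0)=1\qquad(1\le i\le k),$$

*and let all other distances be $K$. Then*

$$\frac1{\alpha_{\rm ch}(d)}\le\min\Big\{e^{-k/8}+\frac6K,\ \ 2^{-k}+\frac{3k}{2K}\Big\}.$$

The proof is given in appendix B and is unaffected by additional labels. Taking $k=\lceil8\ln K\rceil$ gives a loss of at least $K/7$. Letting $K\to\infty$ shows that the supremum of $\alpha_{\rm ch}(d)$ over semi-metrics on $P$ labels is at least $2^{\lfloor P/2\rfloor-1}$.

## 5 Metric Pairwise Terms

For a metric, $d_W=d$. Theorem 1 then transfers known obstructions to $\ell_1$-embeddings to arbitrary submodular decompositions. In this section $N=N_{\mathcal P}$.

The first obstruction is the finite case of Godard's theorem [5], for which we include a short argument.

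**Theorem 5** *For a metric $d$ the following are equivalent: $\alpha(d)=1$; $\alpha_{\rm ch}(d)=1$; $d$ is a tree metric.*

**Proof.** By lemma 1, it suffices to show that $\alpha=1$ forces a tree metric. Given $x,y$, take $u,v$ as in (9). Apply (6) with $\theta=c-u$ and $\theta'=c+v$ for a large constant $c$. This gives $N(x,y)\ge T_d(x,y)$. With (7), we obtain $N(p,q)=d(p,q)$.

Suppose two cuts of positive weight, with sides $C_1$ and $C_2$, cross. Choose $p\in C_1\cap C_2$, $q\in C_1\setminus C_2$, $r\in C_2\setminus C_1$ and $s\notin C_1\cup C_2$. Let $x$ be uniform on $\{p,s\}$ and $y$ on $\{q,r\}$.

By symmetry, assume that an optimal coupling matches $p$ with $q$ and $s$ with $r$. Then $2T_d(x,y)=N(p,q)+N(s,r)$. Every cut contributes at least as much to this sum as to $2N(x,y)$. The second cut contributes strictly more, because it separates both pairs while $x(C_2)=y(C_2)$. This contradicts $N\ge T_d$.

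So $d$ is a non-negative combination of pairwise non-crossing cuts. Every such metric is a tree metric [2]. ∎

Every metric satisfies the hypothesis of lemma 1 with $\beta=O(\log P)$ [4]. The coset construction of Khot and Naor [8] shows that this order is necessary even for a metric that is itself a sum of cuts.

**Theorem 6** *The Hamming metric on $\{0,1\}^k$ satisfies $(1-o(1))\,k/50\le\alpha_{\rm ch}(d)\le\alpha(d)\le k$.*

**Proof.** The upper bound is the spread. For large $k$, the Gilbert–Varshamov bound gives a linear code $Z$ with $|Z|\le2^{k/2}$ whose dual has minimum distance at least $k/10$.

Let $F$ be a $\{0,1\}$-valued function that is constant on cosets of $Z$. Its Fourier transform is supported on the dual code. For independent uniform points $a,b$ and a uniform coordinate $i$,

$$\mathbb E|F(a)-F(b)|=2\sum_{S\ne\emptyset}\hat F(S)^2\le\frac{20}k\sum_S|S|\hat F(S)^2=5\,\mathbb E|F(a)-F(a+e_i)|.$$

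Integrating over level sets extends the outer inequality to real-valued $F$.

Let $x_a$ be uniform on $a+Z$. Apply the inequality to $F(a)=x_a(C)$ and sum over cuts. By (7),

$$\mathbb E N(x_a,x_b)\le5\,\mathbb E N(x_a,x_{a+e_i})\le5.$$

A ball of radius $k/10$ has at most $2^{0.47k}$ points. So two random cosets are at distance at least $k/10$ with probability $1-o(1)$. Now apply (8). ∎

## 6 Quadratic Pairwise Terms

We first apply lemma 1 to a randomly shifted dyadic tree, as in [6], with squared edge lengths.

**Lemma 2** *Let $\mathcal P\subset\mathbb Z^2$, $M\ge1$ and $d_M(p,q)=\min\{\lVert p-q\rVert^2,M^2\}$. There is a cut relaxation $R$ of $d_M$ with $T_{d_M}\le43M\,R$.*

**Proof.** Choose $\ell$ with $M\le2^\ell<2M$. Shift the dyadic partitions with sides $1,2,\dots,2^\ell$ by a common uniform vector in $\{0,\dots,2^\ell-1\}^2$. Join each square of side $2^i$ to its parent by an edge of length $4^{i+1}$, giving the largest squares a common parent. Let $d'$ be the resulting tree metric.

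If $i$ is the highest level separating $p$ from $q$, then $d'(p,q)\ge2\cdot4^{i+1}\ge d_M(p,q)$. Level $i$ separates them with probability at most $\lVert p-q\rVert_1/2^i\le\lVert p-q\rVert^2/2^i$. Hence $\mathbb E d'(p,q)\le32M\lVert p-q\rVert^2$. Also $d'\le43M^2$ always. ∎

**Theorem 7** *Let $d(p,q)=\min\{(p-q)^2,M^2\}$ on $\{0,\dots,P-1\}$, where $1\le M<P$ is an integer. Then*

$$\tfrac16\min\{M,P/M\}\le\alpha_{\rm ch}(d)\le\alpha(d)\le\min\{43M,\ 2P/M\}.$$

**Proof.** Lemma 2 gives the bound $43M$. For the other upper bound, let $H(p,q)=(p-q)^2$ if $|p-q|\le M$, and $H(p,q)=2M|p-q|-M^2$ otherwise. Then $d\le H\le(2P/M)d$.

Since $H$ is convex in $p-q$, it is a non-negative combination of terms $[p\ge a][q\le b]$ with $a>b$ and their transposes [7]. The monotone coupling of $x$ and $y$ gives each such rectangle $A\times B$ mass exactly $(x(A)+y(B)-1)^+$. So $H$ has a cut relaxation $R\ge T_H\ge T_d$. Scaling $R$ by $M/(2P)$ makes it a cut relaxation of $d$.

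For the lower bound put $n=\lfloor(P-1)/M\rfloor\ge P/(2M)$, and define

$$W_0=\{0,M,\dots,nM\},\qquad W_i=\{0,1,\dots,(i-1)M\}\cup\{iM,iM+1,\dots,nM\}\quad(1\le i\le n).$$

By (8), the cuts of $W_i$ separating $(i-1)M$ from $iM$ weigh at least $M^2/\alpha$. We bound the sum of these weights over $i$ in three parts.

- *Cuts that split neither interval of $W_i$.* For different $i$ they restrict to different cuts of $W_0$, all separating $0$ from $nM$. By the restriction rule and (7), their total weight is at most $M^2$.
- *Cuts that split the right interval.* Let $v\ge iM$ be the least label separated from $v+1$. Restrict the cut to $\{p\in W_0:p\le v\}\cup\{v,v+1\}$. The restriction determines $i$, because $(i-1)M$ is the largest label below $v$ on the side opposite to $v$. For fixed $v$, the total weight over all $i$ is therefore at most $d(v,v+1)=1$. Summing over $v$ gives at most $nM$.
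- *Cuts that split the left interval.* By symmetry, these also weigh at most $nM$.

Thus $nM^2/\alpha\le M^2+2nM$, so $\alpha\ge\min\{n,M\}/3$. ∎

The untruncated quadratic has loss $1$ for scalar labels [7]. For two-dimensional labels, such as displacements, lemma 2 gives $O(n)$. The true order is slightly smaller.

**Theorem 8** *For $d(p,q)=\lVert p-q\rVert^2$ on $\{0,\dots,n-1\}^2$, both $\alpha_{\rm ch}(d)$ and $\alpha(d)$ are $\Theta(n/\sqrt{\log n})$. The upper bound is attained by a cut relaxation with polynomially many terms.*

The proof is given in appendix C.

## 7 Discussion and Future Work

For general semi-metrics, richer encodings and higher-order edge functions do not improve the worst-case guarantee $K$ of SMD. These results concern the bound (3). They do not limit methods that adapt their subproblems to the unary terms or introduce multipliers for pairs of labels on edges. Three questions remain.

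- What is the base of the exponential worst-case loss? We have placed it between $\sqrt2$ and $2$.
- Which non-metric semi-metrics have loss $1$?
- Do the lower bounds persist when the submodular function need not be a sum over edges?

# Appendix

## A Proof of theorem 1

For each $n$, choose a decomposition of the chain $0,\dots,n$ with loss at most $\alpha+1/n$. In steps 1–3 we fix an edge $e$, with encodings $\varphi,\varphi'$, function $f$ and relaxation $R_e$.

**Step 1: we may assume $f\ge0$.** Since the loss is finite, $L(0)\ge0$. In (4), put $x$ on all nodes to the left of $e$ and $y$ on all nodes to its right. The other edges contribute at most zero, so $R_e(x,y)\ge0$.

Apply the equality of (3) and (4) to this edge alone. It gives $\lambda,\lambda'$ such that $f+\ell\ge0$, where

$$\ell(Y,Y')=\langle\lambda,Y\rangle-\max_p\langle\lambda,\varphi(p)\rangle+\langle\lambda',Y'\rangle-\max_q\langle\lambda',\varphi'(q)\rangle.$$

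Since $f(\varphi(p),\varphi'(p))\le0$, every label $p$ attains both maxima. So the affine function $\ell$ vanishes on all pairs of code words. Replacing $f$ by $f+\ell$ leaves $R_e$ unchanged.

**Step 2: min-marginals.** Let $\mathcal U$ be the lattice of upward-closed families of subsets of $\mathcal P$ that contain $\mathcal P$ but not $\emptyset$. It is generated by the families $U_p=\{S:p\in S\}$.

Each bit of an encoding is the indicator of some set $S$ of labels. Given $U\in\mathcal U$, assign this bit the value $[S\in U]$. Using $U$ at the left node and $V$ at the right node turns $f$ into a submodular function $g(U,V)\ge0$ on $\mathcal U^2$. It satisfies $g(U_p,U_q)\le d(p,q)$ and

$$R_e(x,y)=\int_0^1g\big(U^t(x),U^t(y)\big)\,dt,\qquad U^t(x)=\{S:x(S)>t\}.$$

The zeros of $g$ form a sublattice, so $g(U,U)=0$ for all $U$. As $g\ge0$, taking the meet or join with a diagonal pair cannot increase $g$.

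For non-empty $A,B$ define

$$m(A,B)=\min\{g(U,V):A\in U,\ \mathcal P\setminus B\notin V\}.$$

Define $m'$ in the same way with $g(V,U)$ in place of $g(U,V)$. The pair $(U_p,U_q)$ is feasible whenever $p\in A$ and $q\in B$. So $m$ and $m'$ are at most $d_{\max}$ and vanish when $A\cap B\ne\emptyset$.

Take minimizers for $(A,B)$ and $(A+a,B+b)$. Their meet is feasible for $(A+a,B)$, and their join is feasible for $(A,B+b)$. Hence $m$ and $m'$ satisfy (5).

Submodularity applied to $(U_p,U_q)$ and $(U_p,U_p)$ gives

$$d(p,q)\ge g(U_p,U_p\cap U_q)+g(U_p,U_p\cup U_q)\ge m(p,q)+m'(q,p).$$

Therefore properties 1 and 2 hold for

$$\kappa_e(A,B)=\tfrac12\big[m(A,B)+m(B,A)+m'(A,B)+m'(B,A)\big].$$

**Step 3: the cost of a small step.** Call $x,y\in\Delta(W)$ *close* if the closed intervals with endpoints $x(C)$ and $y(C)$, for $C\subseteq W$, are pairwise disjoint. For such a pair we claim

$$R_e(x,y)\le\sum_{\emptyset\ne C\subsetneq W}\Big[m(C,W\setminus C)(x(C)-y(C))^++m'(C,W\setminus C)(y(C)-x(C))^+\Big]. \tag{10}$$

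If $t$ lies in none of the intervals, then $U^t(x)=U^t(y)$ and the integrand vanishes. Suppose $y(C)\le t<x(C)$, and write $U^+=U^t(x)$ and $U^-=U^t(y)$. Then $U^-\subset U^+$, and their difference is $\{S:S\cap W=C\}$.

Let $(U,V)$ attain $m(C,W\setminus C)$. Every set in this difference belongs to $U\setminus V$. Consequently

$$(U\cap U^+)\cup U^-=U^+,\qquad (V\cap U^+)\cup U^-=U^-.$$

By step 2, $g(U^+,U^-)\le g(U,V)=m(C,W\setminus C)$. The case $x(C)\le t<y(C)$ is symmetric. Integration proves (10).

**Step 4: a slow drift.** Put $\kappa^{(n)}=\frac1n\sum_e\kappa_e$. These functions are uniformly bounded. Let $\kappa$ be the limit of a subsequence. It has properties 1 and 2.

Fix $W,x,y,\theta,\theta'$, and let $H$ be the left-hand side of (6). On $W$, use the unary term $\theta$ at node $0$, $\theta'$ at node $n$, and zero at the other nodes. Outside $W$, let every unary term equal $H$. Then $LP=\min E\ge H$.

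Choose $x'\in\Delta(W)$ such that the numbers $x'(C)$, $C\subseteq W$, are distinct. Consider the fractional solution

$$z_0=x,\qquad z_j=x'+\tfrac jn(y-x')\quad(1\le j\le n).$$

For $C\ne C'$, the function $z(C)-z(C')$ is affine and not identically zero on the segment from $x'$ to $y$. So all but $O(1)$ consecutive pairs are close, with a constant independent of $n$. Since $R_e\le T_d$, the first step and the exceptional steps together cost at most $d_{\max}\lVert x-x'\rVert_1+O(1/n)$. Bound the remaining steps by (10).

Repeat this for the mirror-image instance and solution, and average the two bounds. We obtain

$$\frac H{\alpha+1/n}\le\langle\theta,x\rangle+\langle\theta',y\rangle+\kappa^{(n)}_W\big[|x'(C)-y(C)|\big]+d_{\max}\lVert x-x'\rVert_1+O(1/n).$$

Let $n\to\infty$ along the subsequence, and then let $x'\to x$. This gives (6). ∎

## B Proof of theorem 4

The pairs at distance $1$ form a familiar graph with exponentially many minimal separators. We delete a random one. Choose $c_i\in\{a_i,b_i\}$ independently and uniformly, and put $W_i=\{a_0,b_0,c_1,\dots,c_i\}$. In $W_k$, every $a$-label is at distance $K$ from every $b$-label. By (8), $N_{W_k}(a_0,b_0)\ge K/\alpha$.

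All sums below run over cuts $(C,D)$ with $a_0\in C$ and $b_0\in D$. Let $\mu$ be the number of $a$-labels in $D$ plus the number of $b$-labels in $C$. Each label counted is separated from its neighbour $a_0$ or $b_0$. So (7) gives $\sum\kappa(C,D)\mu\le k$ on $W_k$.

Fix $\ell>0$ and define

$$F_k(\mu)=(1-\mu/\ell)^+,\qquad F_{i-1}(\mu)=\tfrac12\big(F_i(\mu)+F_i(\mu+1)\big),\qquad \Psi_i=\sum_{\text{cuts of }W_i}\kappa(C,D)F_i(\mu).$$

Condition on $W_{i-1}$ and fix one of its cuts $(C,D)$. Put $\delta=F_i(\mu)-F_i(\mu+1)$, which lies in $[0,1/\ell]$. By the restriction rule, the expected contribution of its two extensions to $\Psi_i$ is at most

$$F_i(\mu+1)\kappa(C,D)+\frac\delta2\big[\kappa(C+a_i,D)+\kappa(C,D+b_i)\big].$$

By (5), this is at most

$$F_{i-1}(\mu)\kappa(C,D)+\frac1{2\ell}\kappa(C+a_i,D+b_i).$$

The cuts $(C+a_i,D+b_i)$ are distinct cuts of $W_{i-1}+a_i+b_i$, and all separate $a_i$ from $b_i$. By (7) they weigh at most $1$ in total. Hence $\mathbb E\Psi_i\le\mathbb E\Psi_{i-1}+1/(2\ell)$.

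We have $\Psi_0\le KF_0(0)\le K\Pr[\mathrm{Bin}(k,\frac12)<\ell]$ and $1\le F_k(\mu)+\mu/\ell$. Therefore

$$\frac K\alpha\le\mathbb E\Psi_k+\frac k\ell\le K\Pr[\mathrm{Bin}(k,\tfrac12)<\ell]+\frac{3k}{2\ell}.$$

Take $\ell=k/4$ with Hoeffding's inequality, and then take $\ell=1$. ∎

## C Proof of theorem 8

We assume throughout that $n$ is large.

### Lower bound

Put $\ell=\lceil\sqrt{8\ln n}\rceil$, $k=\ell^2$ and $h=\lfloor n/(4\ell)\rfloor$. Measure coordinates in units of $h$, and identify a segment with the labels lying on it. For $0\le j<\ell$, form two interlaced combs:

- the segment $\{0\}\times[0,4\ell-4]$ with the rows $[0,\ell]\times\{4j\}$;
- the segment $\{\ell+1\}\times[2,4\ell-2]$ with the rows $[1,\ell+1]\times\{4j+2\}$.

The $k$ *sites* are $r=(i,4j+1)$ with $1\le i\le\ell$. Site $r$ lies between $a_r=(i,4j)$ and $b_r=(i,4j+2)$. Let $W_0$ consist of the combs and the sites.

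For each site independently, choose $a_r$ or $b_r$ uniformly as its *anchor*, and add the segment from the site to its anchor. Call the resulting set $W$. Its two parts come from vertex-disjoint subgraphs of a grid of mesh $h$, so their Euclidean distance is at least $h$.

For a cut, let $J$ count the sites for which $a_r$ and $b_r$ are separated. Let $\mu$ count those among them that are separated from their anchors. By (8), $\kappa_W[J]\ge kh^2/\alpha$. Applying (7) to the $h$ unit steps of each added segment gives $\kappa_W[\mu]\le kh$.

For a fixed cut of $W_0$, the variable $\mu$ has distribution $\mathrm{Bin}(J,\frac12)$. Use $J\le4\mu+J\mathbf 1_{\mu<J/4}$, apply the restriction rule to the last term, and take expectations:

$$kh^2/\alpha\le4kh+\kappa_{W_0}[Je^{-J/8}].$$

The combs have at most $4kh$ unit steps in total. So the cuts that split a comb weigh at most $4kh$, and for them we use $Je^{-J/8}<3$. Every other cut with $J>0$ has $J=k$, and these cuts weigh at most $d(a_r,b_r)=4h^2$. Hence

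$$1/\alpha\le16/h+4e^{-k/8}=O(\sqrt{\log n}/n).$$

### Upper bound

We split the integral (9) according to the complexity of its level sets. Complicated levels have small total measure and are handled by lemma 2. Simple levels come from a short list of contours. The tools are a Whitney-type subdivision and a Peierls-type count.

By enlarging the label set, assume that $n$ is a power of two. Let $k$ be a positive integer, chosen at the end. Two labels *touch* if their $\ell_\infty$-distance is at most $1$, and two sets touch if they contain touching labels. Let $s(Q)$ denote the side of a dyadic square $Q$.

**Step 1: contours.** A *contour* $\Gamma$ consists of:

- at most $k$ disjoint dyadic squares, connected under touching, such that touching squares have sides within a factor $2$;
- a function $F_\Gamma:\mathcal P\to\{0,1\}$ that is constant on each of these squares and agrees on any two touching labels unless both are covered by the squares.

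The values on the squares determine $F_\Gamma$. Let $s_\Gamma$ be the smallest side and $Z_\Gamma$ the union of the squares with side at least $4$. Put

$$A_\Gamma=\{F_\Gamma=1\}\setminus Z_\Gamma,\qquad B_\Gamma=\{F_\Gamma=0\}\setminus Z_\Gamma.$$

We claim that for an absolute constant $c>1$,

$$R_2(x,y)=c^{-k}\sum_\Gamma s_\Gamma^2\,\big(x(A_\Gamma)+y(B_\Gamma)-1\big)^+$$

is a cut relaxation of $d$.

Let $p\in A_\Gamma$ and $q\in B_\Gamma$, and write $r=\lVert p-q\rVert\ge1$ and $s=s_\Gamma$. Then $s\le2r$. This is clear for $s\le2$. For $s\ge4$, the dyadic squares of side $s$ containing $p$ and $q$ are uncovered and carry different values of $F_\Gamma$. So they do not touch, and $r>s$.

Fix a lattice path of length at most $2r$ from $p$ to $q$. It meets $O(r/s)$ dyadic squares of side $s$. One of them lies in a square of $\Gamma$, whose side is at most $2^ks$. The graph joining touching dyadic squares with sides within a factor $2$ has bounded degree, so each square belongs to $2^{O(k)}$ contours.

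Thus at most $2^{O(k)}r/s$ contours have $s_\Gamma=s$, $p\in A_\Gamma$ and $q\in B_\Gamma$. Multiplying by $s^2$ and summing over powers of two $s\le2r$ gives $2^{O(k)}r^2$, which proves the claim.

**Step 2: a subdivision adapted to the dual.** Fix $x,y$ with $T_d(x,y)>0$, and take $u,v$ as in (9). Let $Q^*$ be the set of labels within $\ell_\infty$-distance $2s(Q)$ of $Q$. Call $Q$ *calm* if $\max_{Q^*}u\le\min_{Q^*}v$.

The whole grid is not calm. Starting from it, subdivide each square that is not calm and has side greater than $1$. Call the final squares *cells*. Every cell has a parent that is not calm, and every cell of side at least $2$ is calm.

Touching cells have sides within a factor $2$. Indeed, if $s(Q)\ge4s(Q')$, then the parent $\hat Q'$ of $Q'$ satisfies $(\hat Q')^*\subseteq Q^*$ and would be calm.

For a cell $Q$, let $I_Q=[\max u,\min v]$. The extremes are taken over $Q^*$ if $s(Q)\ge2$, and over $Q$ otherwise. This interval is non-empty, by calmness or by $u\le v$. Choose $p_Q,q_Q\in(\hat Q)^*$ with $u(p_Q)>v(q_Q)$, and let $\omega(Q)$ be the point of $I_Q$ nearest to $u(p_Q)$.

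For every label $p$ within distance $O(s(Q))$ of $Q$, dual feasibility gives

$$u(p)\le v(q_Q)+O(s(Q)^2)\le u(p_Q)+O(s(Q)^2),\qquad v(p)\ge u(p_Q)-O(s(Q)^2).$$

Hence $|\omega(Q)-u(p_Q)|=O(s(Q)^2)$. For touching cells, the first inequality applied in both directions gives $|u(p_Q)-u(p_{Q'})|=O(s(Q)^2)$. So there is an absolute constant $c_0\ge1$ such that

$$|\omega(Q)-\omega(Q')|\le c_0\,s(Q)^2\qquad\text{for touching cells }Q,Q'. \tag{11}$$

**Step 3: complicated levels.** At level $t$, give all labels of a cell $Q$ the colour $\chi=[\omega(Q)>t]$. A *boundary cell* is a cell that touches one of the other colour. By (11), $Q$ is a boundary cell on a set of levels of measure at most $2c_0s(Q)^2$.

Let $\mathcal B$ be the set of levels with more than $k$ boundary cells. Since $\sum_Qs(Q)^2=n^2$, its measure is at most $M^2:=2c_0n^2/k$. Define

$$\tilde u(p)=|\mathcal B\cap(-\infty,u(p))|,\qquad \tilde v(q)=|\mathcal B\cap(-\infty,v(q))|.$$

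Then $\tilde u(p)-\tilde v(q)\le d_M(p,q)$. The contribution of $\mathcal B$ to (9) is therefore

$$\langle\tilde u,x\rangle-\langle\tilde v,y\rangle\le T_{d_M}(x,y)\le43M\,R_1(x,y),$$

where $R_1$ comes from lemma 2. As $d_M\le d$, it is also a cut relaxation of $d$.

**Step 4: simple levels.** Fix $t\notin\mathcal B$ and a connected component $\Gamma$ of the boundary cells. For touching labels put $\xi(p,q)=\chi(q)-\chi(p)$ if both are covered by $\Gamma$, and $\xi(p,q)=0$ otherwise.

Three mutually touching labels either share a colour or all lie in one component of boundary cells. In both cases $\xi$ sums to zero around their triangle. Triangles generate all cycles of the touching graph on $\mathcal P$, so $\xi(p,q)=F_\Gamma(q)-F_\Gamma(p)$ for some function $F_\Gamma$.

Since $\Gamma$ is connected, we can normalize $F_\Gamma=\chi$ on its squares. The function does not change along a step with an uncovered end, so it is $\{0,1\}$-valued everywhere. Thus $\Gamma$ is a contour. Each change of colour belongs to exactly one component, so $\chi-\sum_\Gamma F_\Gamma$ is constant.

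Let $Q$ be a boundary cell of side at least $4$, and let $Q'$ be a touching cell of the other colour. Then $s(Q')\ge2$ and $Q\subseteq(Q')^*$. On $Q$ we therefore have

$$u\le\min\{\omega(Q),\omega(Q')\}\le t<\max\{\omega(Q),\omega(Q')\}\le v.$$

So $Z=\bigcup_\Gamma Z_\Gamma$ misses $A_t\cup B_t$. Put $X=\{\chi=1\}$. Since $u\le\omega(Q)\le v$ on each cell $Q$, we have $A_t\subseteq X$ and $B_t\cap X=\emptyset$. Consequently

$$x(A_t)+y(B_t)-1\le x(X)-y(X)-x(Z\cap X)-y(Z\setminus X)=\sum_\Gamma\big(x(A_\Gamma)+y(B_\Gamma)-1\big).$$

A given contour occurs only when its smallest square is a boundary cell, hence on a set of levels of measure at most $2c_0s_\Gamma^2$. So the simple levels contribute at most $2c_0c^kR_2(x,y)$ to (9).

**Step 5: conclusion.** The relaxations $R_1$ and $R_2$ do not depend on $x,y$, and we have shown

$$T_d\le43M\,R_1+2c_0c^kR_2.$$

Take $k=\lfloor\log_c\sqrt n\rfloor$. Then $M=O(n/\sqrt{\log n})$ and $c^k\le\sqrt n$, so $(R_1+R_2)/2$ has loss $O(n/\sqrt{\log n})$. There are $O(n^2)2^{O(k)}$ contours and polynomially many shifted dyadic squares, so the number of terms is polynomial in $n$. ∎
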